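# How Much Disagreement Can Hide in a Large Stimulus Pool?

Claude

*Autonomous unpublished manuscript*

## Abstract

A population that agrees on one ranking can imitate a population containing dissenters, even when several binary comparisons from each evaluator are linked. This is known for fixed finite designs, with an unquantified hidden fraction that depends on the design. We determine how that fraction behaves when the stimulus pool grows and each evaluator makes at most a fixed number $m$ of logistic comparisons. For conditionally independent answers and a minority with bounded, finite-rank utilities, we identify the largest hidden fraction up to constants independent of the pool. It is the reciprocal of a moment of the variation of the minority's comparison matrix along the shared ranking.

For bounded, nondegenerate linear rewards on a bounded feature set, this gives a dichotomy. If the features lie on a curve of finite length, then for each $m$ a constant fraction can hide on every pool. Otherwise, two comparisons per evaluator expose an arbitrarily small minority on a suitable pool, whatever the other evaluators prefer. On a dyadic grid of $N$ stimuli in fixed dimension $d\ge2$, with $K$ evaluators, $m\ge2$ and a known dependence budget $b$, the smallest such minority that an adaptive protocol can certify has order
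$$\big(N^{-4\lfloor m/2\rfloor}+K^{-1/2}+b\big)^{1-1/d},$$
up to a polylogarithmic factor in the lower bound. The shared-ranking null is nonparametric throughout.

## 1 Introduction

Preference datasets typically contain many stimuli and few judgments per evaluator. Before fitting several reward models to such data, one would like to know that the evaluators really rank the stimuli differently. Anonymous (2026) showed why this is difficult. For any fixed finite collection of linked logistic comparisons on at least three stimuli, some population with a positive fraction of ranking reversals has exactly the response law of a population with one shared ranking. That work also gives a certificate for a three-stimulus benchmark placed near a tie.

The size of the obstruction was left undetermined. Its hidden fraction comes from a neighbourhood in a space whose dimension grows with the design. If the fraction stays bounded away from zero as stimuli are added, short sessions have a permanent blind spot. If it vanishes quickly, a large pool can replace long sessions. We show that both cases occur and identify what separates them.

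The first result is a formula for the hidden fraction (Theorem 3.1). List the stimuli in a candidate shared order, and let $\Lambda$ measure the variation of a dissenter's comparison matrix along that list. Under conditional independence, a minority with bounded utilities of finite rank can hide up to a fraction of order
$$1\big/\mathbb E\,\Lambda^{2\lfloor m/2\rfloor}.$$
The constants depend on $m$, the rank and the utility bound, but not on the pool. The hiding construction needs neither boundedness nor finite rank.

The second result translates this formula into geometry (Theorem 4.1). For bounded, nondegenerate linear rewards on a bounded feature set and $m\ge2$, the hidden fraction lies between two inverse powers of the length of a shortest path through the pool. It stays bounded away from zero over all pools exactly when the feature set lies on a curve of finite length. The dividing line is therefore the same for two comparisons as for any larger fixed number.

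The third result is a minimax rate for these minorities on a grid of dimension $d\ge2$ (Theorem 5.1). It accounts jointly for pool size, session length, sampling noise and a known bound on dependence between answers, and it is sharp up to logarithms. No near tie has to be supplied. With independent answers and $N\ge K^{1/8}$, two comparisons per evaluator certify a fraction of order $K^{-(d-1)/(2d)}$. No fixed session length improves this exponent.

## 2 Setup and Observation Model

A *pool* is a set of $N\ge2$ stimuli. An evaluator has utilities $V\in\mathbb R^N$, and a *population* is a law for $V$. Comparing $x$ with $y$ produces an answer $D\in\{-1,1\}$ with
$$\mathbb E[D\mid V]=W_V(x,y):=\phi(V_x-V_y),\qquad \phi(t)=\tanh(t/2).\tag{1}$$
A *protocol* serves $K$ iid evaluators in turn and asks each at most $m$ comparisons. Questions may be randomized and may depend on all earlier answers.

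For an order $\pi$, let $\mathcal C_\pi=\{v:v_{\pi(1)}\le\dots\le v_{\pi(N)}\}$. The *shared-order null* contains all populations concentrated on some $\mathcal C_\pi$, as in Anonymous (2026). It places no restriction on the scale, spacing or rank of the utilities.

Outside Section 5, answers are independent given $V$. A *monomial of degree $q$* is a product of $q$ functions $v\mapsto W_v(x,y)$. Let $\mathcal P_m$ be the span of the monomials of degree at most $m$, including the constant. Write $F\equiv_m F'$ if $\mathbb E_FP=\mathbb E_{F'}P$ for all $P\in\mathcal P_m$. Given the past and the protocol's random seed, the conditional probability of each session transcript belongs to $\mathcal P_m$. Thus $F\equiv_mF'$ exactly when every protocol has the same data law under both populations.

A population $F$ *contains the minority $H$ at level $\rho$* if $F=(1-\rho)F_0+\rho H$ for some population $F_0$. We abbreviate this as $F\ge\rho H$. The *hidden fraction* is
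$$\rho_m(H,\pi)=\sup\{\rho:\ \text{there are } F\ge\rho H\text{ and }F_1\text{ with }F_1(\mathcal C_\pi)=1,\ F\equiv_mF_1\},$$
and $\rho_m(H)=\max_\pi\rho_m(H,\pi)$. Above this level, the response law refutes the null for every choice of $F_0$. Throughout, $\bar m=2\lfloor m/2\rfloor$.

Section 5 allows a *dependence budget* $b\in[0,1]$. Given $V$ and a list of at most $m$ comparisons, the answers may then have any joint law with three properties:

- Each answer satisfies (1).
- The product of any subset of answers has mean within $b$ of the product of their means.
- Deleting the last answer gives the law for the shorter list.

The last property makes adaptive sessions well defined. The case $b=0$ is conditional independence.

## 3 The Size of Camouflage

Number the stimuli $1,\dots,N$ along $\pi$. For $1\le k<l<N$, define the mixed difference
$$z_{kl}(v)=W_v(l+1,k+1)-W_v(l+1,k)-W_v(l,k+1)+W_v(l,k).$$
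With $\Delta_k=v_{k+1}-v_k$, put
$$L(v)=\sum_k|\Delta_k|,\qquad Z(v)=\sum_{k<l}|z_{kl}(v)|,\qquad \Lambda_\pi(v)=1+L(v)+Z(v).$$
Since $|\phi''|\le1$, we have $|z_{kl}|\le|\Delta_k||\Delta_l|$, and hence
$$1+L\le\Lambda_\pi\le(1+L)^2.\tag{2}$$

**Theorem 3.1 (Hidden fraction on an arbitrary pool).** *Fix $m\ge1$ and assume conditional independence. The following hold for every finite pool and every order $\pi$.*

*(a) There is $c_m>0$, depending only on $m$, such that every population $H$ satisfies*
$$\rho_m(H,\pi)\ \ge\ \frac{c_m}{\mathbb E_H\Lambda_\pi^{\bar m}}.$$
*Moreover, if $0<\rho\le c_m/\mathbb E_H\Lambda_\pi^{m}$, then $(1-\rho)F_0+\rho H\equiv_mF_1$ for finitely supported populations $F_0,F_1$ whose utilities lie in $[0,1]$ and are strictly ordered by $\pi$.*

*(b) If $H$ is concentrated on a linear subspace of dimension at most $d$ and $\|V\|_\infty\le B$ almost surely, then*
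$$\rho_m(H,\pi)\ \le\ \frac{C_{m,d,B}}{\mathbb E_H\Lambda_\pi^{\bar m}}.$$

Part (a) uses the fact that a session touches at most $2m$ stimuli. Repeated telescoping writes the response law of any evaluator as a signed combination of laws of evaluators with at most $2m+1$ tiers. Each tiered term can be represented inside $\mathcal C_\pi$ by solving a problem whose dimension depends only on $m$. The total signed mass is at most $C_m\Lambda_\pi^m$, and the negative part becomes the majority $F_0$.

Part (b) uses the concavity of $\phi$ on the positive axis. Under a shared order, the mixed differences across any cut are nonnegative and have bounded sum, however decisive the evaluator is. For a finite-rank minority, a bounded number of signed sums of first and mixed differences capture a constant share of $\Lambda_\pi$. Even powers of these sums give witnesses that the remaining population cannot cancel. Appendices A.1–A.3 contain the proofs.

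**Corollary 3.2 (Complete reversal on every pool).** *Let $H$ be any population with utilities in $[0,1]$ that strictly reverse $\pi$. For every $N$ and every $0<\rho\le4^{-m}c_m$, there is a majority $F_0$ strictly following $\pi$ such that every level-$\alpha$ test of the shared-order null, with any number of sessions of length at most $m$, has power at most $\alpha$ against $(1-\rho)F_0+\rho H$.*

Indeed, $L\le1$ for such evaluators, so $\Lambda_\pi\le4$.

**Implication and scope.** The number of reversed pairs does not determine visibility. A constant fraction can disagree on every pair and remain hidden, while a minority that oscillates often along the shared order is exposed. Part (b) covers finite mixtures and linear rewards with arbitrary bounded features. It also bounds what the smaller family of temperature mixtures can hide. Part (a) uses the full shared-order null and makes no claim about that smaller family.

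## 4 Pool Geometry

Now let stimuli be points of $\mathbb R^d$. For $0<\lambda\le1/d$, let $\mathcal H_{d,\lambda}$ consist of the minorities
$$V_x=\langle\theta,x\rangle,\qquad |\theta|\le1,\qquad \mathbb E\,\theta\theta^\top\succeq\lambda I.$$
The law of $\theta$ may be continuous or may have as few as $d$ atoms. Only the minority is assumed linear. For a finite pool $X$, write $H_X$ for the induced population and $T(X)$ for the length of a shortest path visiting all of $X$.

**Theorem 4.1 (Finite length is the only obstruction).** *Fix $m\ge2$, a bounded set $\mathcal S\subset\mathbb R^d$ and $H\in\mathcal H_{d,\lambda}$, and assume conditional independence. There are $c,C>0$ such that every finite pool $X\subset\mathcal S$ satisfies*
$$c\,(1+T(X))^{-2\bar m}\le\rho_m(H_X)\le C\,(1+T(X))^{-\bar m}.$$
*Consequently, $\inf_X\rho_m(H_X)>0$ if and only if $\mathcal S$ is contained in a curve of finite length.*

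For a grid, the mixed differences determine the exponent exactly. Let
$$G_J=\{0,2^{-J},\dots,1-2^{-J}\}^d,\qquad N=2^{dJ},\qquad J\ge1.$$

**Theorem 4.2 (Grid benchmark).** *Fix $d,m\ge2$ and $\lambda$, and assume conditional independence. Uniformly over $J$ and $H\in\mathcal H_{d,\lambda}$,*
$$\rho_m(H_{G_J})\asymp N^{-2\bar m(1-1/d)}.$$

The lower bound uses a shared order that exhausts each dyadic cube before moving to the next. Its length is $O(N^{1-1/d})$. For the upper bound, we show that every order gives a constant share of the minority mixed variation $Z\gtrsim N^{2(1-1/d)}$ (Appendix A.4).

**Implication and scope.** On a planar grid, two comparisons leave a blind spot of order $N^{-2}$. On a line segment, every fixed session length leaves a blind spot of constant order. These statements concern exact response laws. The next section accounts for estimating them.

## 5 The Detection Boundary and a Matching Test

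Take the pool $G_J$ and fix $0<\alpha<1/2$. Call $\rho\in(0,1]$ *certifiable* if some protocol has both of the following properties, for all answer laws obeying the known budget $b$:

- It rejects with probability at most $\alpha$ under every shared-order population.
- It rejects with probability at least $1-\alpha$ whenever $F\ge\rho H$ for some $H\in\mathcal H_{d,\lambda}$.

Let $\rho_*(N,K,m,b)$ be the infimum of the certifiable levels, or $1$ if there are none.

**Theorem 5.1 (Minimax certifiable fraction).** *Fix $d,m\ge2$, $\lambda$ and $\alpha$. There are $c,C>0$ such that, for every grid $G_J$, every $K\ge1$ and every $b\in[0,1]$,*
$$\frac{c\,\gamma^{1-1/d}}{\log^{2m-1}(e+1/\gamma)}\ \le\ \rho_*(N,K,m,b)\ \le\ C\,\gamma^{1-1/d},\qquad \gamma=N^{-2\bar m}+K^{-1/2}+b.$$

The lower bound decomposes the construction of Theorem 3.1 by spatial scale. Keeping terms of total scale at most $R$ uses signed mass about $2^{R(d-1)}$ and leaves moment error about $2^{-R}$. A minority of size about $2^{-R(d-1)}$ is then imitated to accuracy $2^{-Rd}$. The session length affects only logarithmic factors in this calculation. Sampling noise conceals the remaining error, or dependence cancels it exactly (Appendix A.5).

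**Computing a certificate.** The test uses a subgrid of $n$ stimuli with $n^{-2\bar m}\asymp\gamma$.

1. Estimate each stimulus's mean score against a random opponent.
2. If many scores are close, repeatedly halve that group to find a near tie. Test whether evaluators vary on this pair more than a shared order permits.
3. Otherwise, sort by estimated score. Test whether the absolute moments of products of $\bar m$ mixed differences exceed their null bound on average.

Step 2 uses the near-tie principle of Anonymous (2026). Step 3 needs neither the exact shared order nor the signs of the mixed differences. Appendix A.6 specifies the test and proves its guarantees.

**Implication and scope.** Once $N^{-4}\le K^{-1/2}+b$, two comparisons per evaluator are optimal up to logarithms among all fixed session lengths. In the plane, the boundary is then $\max\{K^{-1/4},\sqrt b\}$ up to logarithms. The test uses the features only to choose its subgrid. It does require the budget $b$.

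## 6 Related Work

The closest work is Anonymous (2026), which builds on the local unrestrictedness of logistic item models (Haberman, 2005). We take from it the null, the camouflage question, the near-tie inequality and the use of a dependence budget to counterfeit a response law. Its hidden fraction depends on the design, and its near-tie rates concern the amplitude of a symmetric perturbation on three stimuli. Our results concern the mass of a minority and are uniform in the pool size.

Ge et al. (2026) identify a distribution of voter types from two comparisons per voter when all voters have linear utilities in a given embedding. Here the competing population may have arbitrary monotone utilities, so identification within a linear model does not yield a certificate. Aiyer & Shao (2026) find the number of repetitions needed to rank by average utility. Chidambaram et al. (2026) and Ouaguenouni et al. (2026) study what larger menus reveal about heterogeneity. Jin et al. (2020) and Yu et al. (2026) estimate models with evaluator-specific sensitivity, and Makur & Singh (2025) test the fit of one Bradley–Terry model. In psychometrics, the counterpart of our null is invariant item ordering (Sijtsma & Junker, 1996).

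Several tools have earlier sources. The quantity $\Lambda$ is modelled on Hardy–Krause variation, whose relation to signed measures is treated by Aistleitner & Dick (2015). The tier expansion is a discrete relative of functional Taylor expansions (Dupire & Tissot-Daguette, 2022). Its role resembles that of dimension-free Remez inequalities (Klein et al., 2024). The sign of mixed differences is a Monge property (Hütter et al., 2020). Short tours are classically linked to rectifiability (Jones, 1990) and to space-filling orders (Platzman & Bartholdi, 1989). Truncation by total scale is due to Smolyak (1963). The test adapts median elimination (Even-Dar et al., 2006) and multiscale sampling (Levin, 1987; Berman et al., 2014).

## 7 Implications, Limitations, and Conclusion

**Consequences for data collection.** In the settings above, stimulus diversity can substitute for session length. A pool that varies in two or more directions relevant to the minority allows two linked answers to refute every shared ranking. A pool that varies along one bounded quality axis retains a blind spot, however finely that axis is sampled.

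**Limits of the results.** The constants are not optimized, and we do not track their growth with $m$ or $d$. The upper bound in Theorem 3.1 requires bounded utilities of finite rank. The minimax theorem is proved for dyadic grids and has a logarithmic gap. The concealing majorities are least favourable constructions, and a typical majority may hide much less. We report no experiments.

Within these limits, camouflage has a definite size. It is governed by how much the minority's preferences vary along the ordering that suits concealment best.

## References

C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, 167, 2015.

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Can linked binary feedback certify ranking disagreement? Submission to ICLR 2027, 2026.

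P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

K. Chidambaram, K. V. Seetharaman, and V. Syrgkanis. Direct preference optimization with unobserved preference heterogeneity: The necessity of ternary preferences. *AISTATS*, 2026.

B. Dupire and V. Tissot-Daguette. Functional expansions. arXiv:2212.13628, 2022.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

S. J. Haberman. Identifiability of parameters in item response models with unconstrained ability distributions. ETS Research Report RR-05-24, 2005.

J.-C. Hütter, C. Mao, P. Rigollet, and E. Robeva. Estimation of Monge matrices. *Bernoulli*, 26, 2020.

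T. Jin, P. Xu, Q. Gu, and F. Farnoud. Rank aggregation via heterogeneous Thurstone preference models. *AAAI*, 2020.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

O. Klein, J. Slote, A. Volberg, and H. Zhang. Quantum and classical low-degree learning via a dimension-free Remez inequality. *ITCS*, 2024.

L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

A. Makur and J. Singh. Minimax hypothesis testing for the Bradley–Terry–Luce model. *IEEE Transactions on Information Theory*, 71, 2025.

M. Ouaguenouni, F. Garrido-Lucero, U. Grandi, C. Hidalgo, and M. Tydrichova. Efficient elicitation of collective disagreements. arXiv:2605.19521, 2026.

L. K. Platzman and J. J. Bartholdi III. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, 36, 1989.

K. Sijtsma and B. W. Junker. A survey of theory and methods of invariant item ordering. *British Journal of Mathematical and Statistical Psychology*, 49, 1996.

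S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 148, 1963.

S. Yu, Y. Wang, Y. Chen, G. Li, and J.-H. Du. Heterogeneous judge-aware ranking with sensitivity, disagreement, and confidence. arXiv:2605.05073, 2026.

## A Proofs

Constants $c,C$ may change between lines. They depend only on the fixed parameters of the statement being proved, and never on $N$, $K$, $b$ or the order.

| Result | Main step |
|---|---|
| Theorem 3.1(a) | Expand into profiles with few tiers and bound the signed mass. |
| Theorem 3.1(b) | Capture the variation with a bounded number of sign patterns. |
| Theorems 4.1–4.2 | Bound variation in terms of paths through the pool. |
| Theorem 5.1, lower bound | Truncate the tier expansion by total scale. |
| Theorem 5.1, upper bound | Find a near tie, or sort well enough to test mixed differences. |

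### A.1 The cost of a functional

Number the stimuli along $\pi$, and let $\Omega=\{0<v_1<\dots<v_N<1\}$. For a linear functional $\psi$ on $\mathcal P_m$, define its *cost* $\|\psi\|_*$ as the infimum of the total variation norms of finitely supported signed measures $\nu$ on $\Omega$ satisfying $\psi(P)=\int P\,d\nu$ for all $P\in\mathcal P_m$.

**Lemma A.1 (From signed measures to populations).**

*(i) Cost is a finite seminorm. Evaluation at a nondecreasing $v\in[0,1]^N$ has cost at most one.*

*(ii) On at most $2m+1$ stimuli, $\|\psi\|_*\le C_m\sum_M|\psi(M)|$, where $M$ ranges over monomials of degree at most $m$.*

*(iii) If $\psi(1)=1$ and $0<\rho\le1/(2\|\psi\|_*)$, there are finitely supported populations $F_0,F_1$ on $\Omega$ with*
$$(1-\rho)\mathbb E_{F_0}P+\rho\,\psi(P)=\mathbb E_{F_1}P\qquad(P\in\mathcal P_m).$$

*Proof.* Elements of $\mathcal P_m$ are real analytic, so one that vanishes on $\Omega$ is zero. Evaluations at points of $\Omega$ therefore span the finite-dimensional dual space, and cost is a finite seminorm. A seminorm on a finite-dimensional space is continuous and is dominated by a multiple of any norm. This gives (i) and (ii).

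For (iii), note that $\|\psi\|_*\ge1$, so $\rho\le1/2$. Choose a representing measure $\nu=\nu^+-\nu^-$ of norm at most $2\|\psi\|_*$, and any $w\in\Omega$. Put
$$F_1=\rho\nu^++\big(1-\rho\nu^+(\Omega)\big)\delta_w,\qquad (1-\rho)F_0=F_1-\rho\nu.$$
Both measures are nonnegative, with masses $1$ and $1-\rho$. ∎

### A.2 Proof of pool-independent camouflage

For cuts $t=(t_1<\dots<t_r)$ in $\{1,\dots,N-1\}$, set $t_0=0$ and $t_{r+1}=N$. Let $\sigma_t(a_0,\dots,a_r)$ be the profile equal to $a_i$ on the *tier* $(t_i,t_{i+1}]$.

**Lemma A.2 (Tier expansion).** *For $P\in\mathcal P_m$ and $v\in\mathbb R^N$,*
$$P(v)=\sum_{r=0}^{2m}\ \sum_{t_1<\dots<t_r}\int P\big(\sigma_t(v_1,a_1,\dots,a_r)\big)\prod_{i=1}^r\big(\delta_{v_{t_i+1}}-\delta_{v_{t_i}}\big)(da_i).\tag{3}$$

*Proof.* We first prove the identity for an arbitrary function $P$, with all $r\ge0$ included, by induction on $N$. The case $N=1$ is immediate. Telescoping gives
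$$P(v)=P(v_1,\dots,v_1)+\sum_{s=1}^{N-1}P_s(v_1,\dots,v_s),$$
where, for $w\in\mathbb R^s$,
$$P_s(w)=P(w,v_{s+1},\dots,v_{s+1})-P(w,v_s,\dots,v_s).$$
Apply the induction hypothesis to $P_s$, holding its two tail values fixed. This produces exactly the terms whose last cut is $s$.

A monomial of degree at most $m$ involves at most $2m$ stimuli. If $r>2m$, some tier with index $i\ge1$ contains none of them. The integrand is then constant in $a_i$, so the term vanishes. ∎

*Proof of Theorem 3.1(a).* The function $P\circ\sigma_t$ belongs to $\mathcal P_m$ on $r+1\le2m+1$ stimuli. The map $\sigma_t$ sends increasing vectors to nondecreasing profiles. Take expectations in (3) and apply Lemma A.1(i)–(ii) to each term:
$$\|\mathbb E_H\|_*\le C_m\sum_{r\le2m}\sum_M\sum_{t_1<\dots<t_r}\big|\mathbb E_H\,\partial_tM\big|.\tag{4}$$
Here $M$ ranges over the boundedly many monomials of degree at most $m$ in $a_0,\dots,a_r$, and
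$$\partial_tM=\int M(V_1,a_1,\dots,a_r)\prod_i(\delta_{V_{t_i+1}}-\delta_{V_{t_i}})(da_i).$$

We claim that a monomial of degree $q$ satisfies
$$\sum_t|\partial_tM|\le C_m\Lambda_\pi(V)^q.\tag{5}$$
The difference of a product in one variable is a sum of terms in which one factor is differenced and the others are evaluated at endpoints. Apply this rule to $a_1,\dots,a_r$. There are boundedly many resulting terms, and each assigns every index $i\in\{1,\dots,r\}$ to exactly one factor.

A factor $\phi(a_i-a_j)$ has absolute value at most $1$ if it is not differenced. It has absolute value at most $|\Delta_{t_i}|$ if it is differenced only in $a_i$. If it is differenced in both variables, with $i<j$, it equals $\pm z_{t_it_j}$. Summing over $t$ therefore bounds each term by $L^{q_1}Z^{q_2}$ with $q_1+q_2\le q$. This proves (5).

Equations (4) and (5) give $\|\mathbb E_H\|_*\le C_m\mathbb E_H\Lambda_\pi^m$. Lemma A.1(iii) now proves the second assertion of (a).

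For the first assertion, let $\bar H$ be the equal mixture of the laws of $V$ and $-V$. Monomials of odd degree are odd functions, so their terms in (4) vanish under $\bar H$. Since $\Lambda_\pi(-v)=\Lambda_\pi(v)$, we get $\|\mathbb E_{\bar H}\|_*\le C_m\mathbb E_H\Lambda_\pi^{\bar m}$. Apply Lemma A.1(iii) and use $\bar H\ge H/2$. ∎

### A.3 Variation witnesses

Write $u_k=(v_k+v_{k+1})/2$. For $1\le t<N$, let $A_t=\{(k,l):k<l,\ k\le t\le l\}$. With oriented integrals,
$$z_{kl}=\int_{v_k}^{v_{k+1}}\!\!\int_{v_l}^{v_{l+1}}-\phi''(a'-a)\,da'\,da.\tag{6}$$

**Lemma A.3 (Mixed differences).**

*(i) For each real $w$, the function $-\phi''(a'-a)$ is a probability density on $\{a<w<a'\}$. Its marginal densities on the two half-lines are $\phi'(a-w)$ and $\phi'(a'-w)$.*

*(ii) There is a smooth positive function $g$ on $\mathbb R^4$ such that*
$$z_{kl}=\Delta_k\Delta_l(u_l-u_k)\,g(v_k,v_{k+1},v_l,v_{l+1}).$$

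*(iii) If $v$ is nondecreasing, then $\sum_{A_t}|z_{kl}|\le2$ for every $t$.*

*(iv) If $\|v\|_\infty\le B$, then $\sum_{A_t}|z_{kl}|\ge c_BZ(v)$ for some $t$.*

*Proof.* Part (i) follows by integration, using that $\phi$ is concave on $[0,\infty)$, $\phi'$ is even, and $\phi(\infty)=1$.

For (ii), let $p,p',q,q'$ be the exponentials of $v_k,v_{k+1},v_l,v_{l+1}$. Direct subtraction gives
$$z_{kl}=\frac{2(p'-p)(q'-q)(qq'-pp')}{(p+q)(p+q')(p'+q)(p'+q')}.$$
Now use that $(e^s-e^t)/(s-t)$ extends to a smooth positive function.

For (iii), the rectangles in (6) have disjoint interiors. Those with $k<t\le l$ lie in the closed quadrant of (i) with $w=v_t$. Those with $k\le t<l$ lie in the one with $w=v_{t+1}$. Each group contributes at most one.

For (iv), assume $L>0$. By (ii), $|z_{kl}|$ is comparable to $e_{kl}=|\Delta_k||\Delta_l||u_k-u_l|$, with constants depending on $B$. Choose $t$ so that both $\sum_{k<t}|\Delta_k|$ and $\sum_{k>t}|\Delta_k|$ are at most $L/2$. For $k<k'<t$, average the inequality
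$$|u_k-u_{k'}|\le|u_k-u_l|+|u_{k'}-u_l|$$
over $l\ge t$, with weights proportional to $|\Delta_l|$. This gives
$$\sum_{k<k'<t}e_{kk'}\le\frac{\sum_{k<t}|\Delta_k|}{\sum_{l\ge t}|\Delta_l|}\sum_{k<t\le l}e_{kl}\le\sum_{A_t}e_{kl}.$$
The same bound holds for pairs above $t$. Hence $A_t$ carries at least one third of $\sum_{k<l}e_{kl}$. ∎

We also need first differences. Put $y_k(v)=W_v(k+1,1)-W_v(k,1)$. This is $\Delta_k$ times a smooth positive function of $(v_1,v_k,v_{k+1})$. Thus $\sum_k|y_k|\ge c_BL$ when $\|v\|_\infty\le B$. For nondecreasing $v$, telescoping gives $\sum_k|y_k|\le1$.

**Lemma A.4 (Few sign patterns suffice).** *Let $E\subset\mathbb R^N$ be a subspace of dimension at most $d$. Let $f(v)$ be either $(y_k(v))_k$ or $(z_{kl}(v))_{(k,l)\in A}$ for a fixed set $A$. For each $\eta>0$, the set*
$$\{v\in E:\|v\|_\infty\le B,\ f(v)\ne0\}$$
*has a Borel partition into at most $C(d,B,\eta)$ cells, on each of which $f/\|f\|_1$ has $\ell_1$-diameter at most $\eta$.*

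*Proof.* In both cases $f_i=q_ig_i$, where the $q_i$ are homogeneous polynomials of common degree one or three. The functions $g_i$ are bounded above and below by positive constants and are Lipschitz in $\|\cdot\|_\infty$, with all constants depending only on $B$.

The vectors $q(v)$, $v\in E$, span a space of dimension at most $d^3$. The volumetric covering bound holds for any norm. It gives a partition with $C(d,B,\eta')$ cells on which $v$ varies by at most $\eta'$ in $\ell_\infty$ and $q(v)/\|q(v)\|_1$ varies by at most $\eta'$ in $\ell_1$.

On each cell, $f(v)/\|q(v)\|_1$ varies by at most $C_B\eta'$ and has norm at least $c_B$. Normalizing and choosing $\eta'$ small proves the claim. ∎

If $v$ and $v^*$ share a cell, then every index subset $A'$ satisfies
$$\sum_{i\in A'}\operatorname{sign}(f_i(v^*))f_i(v)\ \ge\ \|f(v)\|_1\left(\frac{\sum_{i\in A'}|f_i(v^*)|}{\|f(v^*)\|_1}-\eta\right).\tag{7}$$

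*Proof of Theorem 3.1(b).* The case $\bar m=0$ is trivial. Apply Lemma A.4 to $y$ with $\eta=1/2$, and to the full vector $z$ with $\eta=c_B/2$, where $c_B$ comes from Lemma A.3(iv). Choose a representative $v^*$ in each cell. In (7), use all indices for $y$. For $z$, use the set $A_t$ supplied by Lemma A.3(iv) at $v^*$.

We obtain boundedly many functions $\ell_i\in\mathcal P_1$. Each satisfies $|\ell_i|\le2$ on all of $\mathcal C_\pi$, and $1+\max_i|\ell_i|\ge c\Lambda_\pi$ holds $H$-almost surely.

Set $P=1+\sum_i\ell_i^{\bar m}\in\mathcal P_m$. This function is nonnegative everywhere and at most $C$ on $\mathcal C_\pi$. If $F\ge\rho H$ and $F\equiv_mF_1$ with $F_1(\mathcal C_\pi)=1$, then
$$c\rho\,\mathbb E_H\Lambda_\pi^{\bar m}\le\rho\,\mathbb E_HP\le\mathbb E_FP=\mathbb E_{F_1}P\le C.\qquad∎$$

### A.4 Paths through the pool

*Proof of Theorem 4.1.* Let $T_\pi$ be the length of the path visiting $X$ in order $\pi$. For $w\ne0$,
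$$\mathbb E|\langle\theta,w\rangle|\ge\mathbb E\langle\theta,w\rangle^2/|w|\ge\lambda|w|.$$
Thus $L\le T_\pi$ and $\mathbb EL\ge\lambda T_\pi$. Theorem 3.1, inequality (2) and Jensen's inequality give the displayed bounds after optimizing over $\pi$.

It remains to check that $\sup_XT(X)<\infty$ exactly when $\mathcal S$ lies on a curve of finite length. Given such a curve, visit the points of $X$ in the order in which it first meets them. Conversely, choose increasing finite subsets with dense union in $\mathcal S$, and parametrize their shortest paths at constant speed on $[0,1]$. These paths are uniformly bounded and uniformly Lipschitz. By Arzelà–Ascoli, a subsequence converges to a Lipschitz curve. Its compact image contains the dense union and hence $\mathcal S$. ∎

From now on $d\ge2$. A *dyadic order* on $G_J$ is one in which every dyadic cube occupies consecutive positions. Let $x^{(j)}$ be the lower corner of the dyadic cube of side $2^{-j}$ containing $x$, and put $v^j_x=\langle\theta,x^{(j)}\rangle$. Then $v^0=0$ and $v^J=V$.

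At most $2^{di}$ steps of a dyadic order pass between different cubes of side $2^{-i}$ within one parent cube. Such a step changes $v^j$ by at most $\sqrt d\,2^{1-i}$ if $i\le j$, and by zero otherwise. Therefore
$$L(v^j)\le C\,2^{j(d-1)}\qquad(0\le j\le J).\tag{8}$$

A *run* is a set of consecutive positions in an order. We write $k\in I$ when both endpoints of step $k$ belong to the run $I$. For disjoint runs $I$ before $I'$, put $Z_{II'}=\sum_{k\in I,\,l\in I'}|z_{kl}|$.

**Lemma A.5 (Every order is rough).** *List a dyadic grid of $n\ge n_0$ points, with spacing $h=n^{-1/d}$, in any order. Fix $d+1$ disjoint runs of at least $n/(3d)$ points each. For every $H\in\mathcal H_{d,\lambda}$, two of these runs satisfy*
$$\Pr_H\{Z_{II'}\ge c(nh)^2\}\ge c.$$

*Proof.* Let $\Theta$ have iid rows $\theta_1,\dots,\theta_d$ drawn from $H$. Expanding the determinant gives
$$\mathbb E(\det\Theta)^2=d!\det(\mathbb E\theta\theta^\top)\ge\lambda^d.$$
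Also $|\det\Theta|\le1$ and $\|\Theta\|\le\sqrt d$. Hence, with probability at least $\lambda^d/2$, the least singular value of $\Theta$ is at least a constant $\kappa>0$. Fix such a matrix.

For $v_x=\langle\theta,x\rangle$ and a run $I$, define
$$f_I(\theta)=\min_{|p|\le\sqrt d}\sum_{k\in I}|\Delta_k||u_k-p|=\frac12\min_{|p|\le\sqrt d}\sum_{k\in I}\big|(v_{k+1}-p)^2-(v_k-p)^2\big|.$$
Let $p_i$ attain the minimum for $\theta_i$. Some coordinate of $\theta_i$ has magnitude at least $\kappa/\sqrt d$. Counting along grid lines in that direction shows that the slab $|\langle\theta_i,x\rangle-p_i|<a$ contains at most $n(2a\sqrt d/\kappa+h)$ grid points.

For a small constant $a>0$ and large $n_0$, at least $n/(6d)$ points of $I$ avoid all $d$ slabs. At least a $2^{-d}$ share of these lie on the same side of every slab. Any two distinct points $x,x'$ in that share satisfy
$$\sum_i\big|(\langle\theta_i,x\rangle-p_i)^2-(\langle\theta_i,x'\rangle-p_i)^2\big|\ge2a\|\Theta(x-x')\|_1\ge2a\kappa h.$$
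Visiting these points in their listed order and using the triangle inequality gives $\sum_if_I(\theta_i)\ge cnh$.

Each run therefore has an index $i$ with $f_I(\theta_i)\ge cnh$. Two of the $d+1$ runs share an index. For that $\theta_i$, Lemma A.3(ii) and $|u_k|\le\sqrt d$ give
$$Z_{II'}\ge c\sum_{k\in I}|\Delta_k|\sum_{l\in I'}|\Delta_l||u_l-u_k|\ge c\,\frac{f_I(\theta_i)}{\sqrt d}\,f_{I'}(\theta_i)\ge c(nh)^2.$$
There are boundedly many triples $(i,I,I')$, so one of them has this property with probability at least $c$. ∎

*Proof of Theorem 4.2.* In a dyadic order, (2) and (8) give $\Lambda_\pi\le CN^{2(1-1/d)}$. In any order, Lemma A.5 gives $\mathbb E_H\Lambda_\pi^{\bar m}\ge cN^{2\bar m(1-1/d)}$ for $N\ge n_0$. For smaller $N$, the same bound follows from $\Lambda_\pi\ge1$. Apply Theorem 3.1. ∎

### A.5 Approximate camouflage and the minimax lower bound

Fix $H\in\mathcal H_{d,\lambda}$ and its symmetrization $\bar H$. Number $G_J$ along a dyadic order.

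**Lemma A.6 (Truncation by total scale).** *For every integer $R\ge1$, there is a functional $\psi_R$ on $\mathcal P_m$ with $\psi_R(1)=1$ such that*
$$\|\psi_R\|_*\le CR^{2m-1}2^{R(d-1)},\qquad |\psi_R(M)-\mathbb E_{\bar H}M|\le CR^{2m-1}2^{-R}$$
*for every monomial $M$ of degree at most $m$. The error is zero when $M$ has odd degree.*

*Proof.* Call $\delta_a-\delta_{a'}$ a dipole of length $|a-a'|$. Monomials of degree at most $m$ have uniformly bounded mixed derivatives of order at most $2m$. Integrating one against dipoles in $r\le2m$ distinct variables therefore gives at most $C$ times the product of their lengths.

For $1\le j\le J$, define
$$\mu^j_x=\delta_{v^j_x}-\delta_{v^{j-1}_x},\qquad \omega^j_t=\mu^j_{t+1}-\mu^j_t.$$
Then $\sum_j\omega^j_t=\delta_{V_{t+1}}-\delta_{V_t}$. Substituting in (3) gives $\mathbb E_{\bar H}=\sum_{\mathbf j}\psi_{\mathbf j}$, where $\mathbf j=(j_1,\dots,j_r)$ has length $0\le r\le2m$ and
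$$\psi_{\mathbf j}(P)=\mathbb E_{\bar H}\sum_{t_1<\dots<t_r}\int P\big(\sigma_t(V_1,a_1,\dots,a_r)\big)\prod_i\omega^{j_i}_{t_i}(da_i).$$
Write $|\mathbf j|=\sum_ij_i$. We bound each piece in two ways.

*Cost.* The measure $\omega^j_t$ is a difference of two dipoles, with lengths $|v^j_{t+1}-v^j_t|$ and $|v^{j-1}_{t+1}-v^{j-1}_t|$. Apply Lemma A.1 as in (4), sum over $t$, and use (8). This gives
$$\|\psi_{\mathbf j}\|_*\le C\,2^{|\mathbf j|(d-1)}.\tag{9}$$

*Value on a monomial.* Suppose $M$ involves the stimuli $x_1<\dots<x_q$, with $q\le2m$, and put $x_0=1$. A term vanishes unless each of the tiers $1,\dots,r$ contains one of these stimuli. The remaining cut vectors form a disjoint union of product sets
$$\{t:\ x_{p_i-1}\le t_i<x_{p_i}\text{ for all }i\},\qquad 1\le p_1<\dots<p_r\le q.$$
On each product set, $M\circ\sigma_t$ is a fixed monomial or zero. The sum over each $t_i$ therefore telescopes separately, to
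$$\mu^{j_i}_{x_{p_i}}-\mu^{j_i}_{x_{p_i-1}}.$$
Each $\mu^j_x$ is a dipole of length at most $\sqrt d\,2^{-j}$. There are at most $2^{2m}$ product sets, so
$$|\psi_{\mathbf j}(M)|\le C\,2^{-|\mathbf j|}.\tag{10}$$

Set $\psi_R=\sum_{|\mathbf j|\le R}\psi_{\mathbf j}$. At most $2m\,s^{2m-1}$ multi-indices have sum $s\ge1$. Summing (9) over $|\mathbf j|\le R$ and (10) over $|\mathbf j|>R$ proves the two bounds. Only the empty multi-index acts on constants, so $\psi_R(1)=1$. By symmetry of $\bar H$, every $\psi_{\mathbf j}$ vanishes on monomials of odd degree. ∎

*Proof of the lower bound in Theorem 5.1.* If $N^{-2\bar m}\ge\gamma/3$, use Theorem 4.2, since exactly matched populations cannot be distinguished.

Otherwise, $\varepsilon=\max\{K^{-1/2},b\}$ lies in $[\gamma/3,1]$. Let $R$ be the least positive integer with $2^{-Rd}\le\varepsilon$. For a small constant $c_0>0$, put
$$\rho=c_0R^{-(2m-1)}2^{-R(d-1)}.$$
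Apply Lemma A.1(iii) to $\psi_R$ to obtain $F_0$ and $F_1$, and set $F=(1-\rho)F_0+\rho\bar H$. Then $F\ge(\rho/2)H$, and $F_1$ belongs to the null. Their monomial moments differ by at most
$$\zeta:=Cc_0\varepsilon,$$
and their first moments agree exactly. The probability of an answer pattern is an average of signed moments, so these probabilities also differ by at most $\zeta$. Every utility vector in the support of $F_1$ lies in $[0,1]^N$, and thus gives each pattern probability at least $4^{-m}$.

Suppose $\varepsilon=K^{-1/2}$, and use independent answers for both populations. Given the past and the protocol's seed, a session has at most $2^m$ transcripts. The Kullback–Leibler divergence of its law under $F$ from its law under $F_1$ is at most the corresponding $\chi^2$ divergence, which is at most $8^m\zeta^2$. By the chain rule, the total divergence is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality makes the total variation distance less than $1-2\alpha$.

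Suppose instead that $\varepsilon=b$. Choose $c_0$ so that $\zeta\le\min\{b,4^{-m}\}$. For each list of comparisons, let $p_v$, $p_F$ and $p_{F_1}$ be the answer laws under conditional independence. Give an evaluator $v$ from $F_1$ the law
$$\tilde p_v=p_v+p_F-p_{F_1}.$$
This is nonnegative, has mass one, and is consistent under deleting the last answer. It preserves (1), because the first moments agree. It changes every other product moment by at most $b$. Its mixture under $F_1$ is exactly $p_F$, so all protocols have identical data laws under this null and under $F$.

In both cases, no level at or below $\rho/2$ is certifiable. Finally, $2^{-Rd}\ge2^{-d}\varepsilon$ and $R\le C\log(e+1/\gamma)$, which gives the stated bound. ∎

### A.6 The matching test

We begin with two sampling lemmas. In both, each index has an unknown mean, and we can draw independent observations in $[-1,1]$ with that mean. The error probability $\beta\in(0,1)$ is fixed.

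**Lemma A.7 (Finding a near tie).** *Suppose $Q\ge2$ is a power of two, $Q\varepsilon\le1$, and $Q$ means have range at most $6Q\varepsilon$. With $O(\varepsilon^{-2})$ observations and probability at least $1-\beta$, one can find two distinct indices whose means differ by at most $C\varepsilon$.*

*Proof.* When $2^j\ge4$ indices remain, estimate all their means to accuracy $e_j=2^{2j/3}\varepsilon$, with failure probability at most $\beta2^{-j}$. Sort the estimates, and keep whichever of the lower and upper halves has the smaller estimated range.

If the estimates are accurate, the true ranges satisfy $w_{j-1}\le w_j/2+3e_j$. Equivalently,
$$2^{-(j-1)}w_{j-1}\le2^{-j}w_j+6\cdot2^{-j/3}\varepsilon.$$
Summing gives $w_1\le C\varepsilon$. By Hoeffding's inequality, the number of observations is at most $C\sum_jj\,2^{-j/3}\varepsilon^{-2}=O(\varepsilon^{-2})$. ∎

**Lemma A.8 (Testing an average absolute mean).** *Let $\bar\tau$ be the average of $|\tau_w|$ over any finite collection of means. There is $A=A(\beta)$ such that, for every $0<\varepsilon<1$, a test with $O(\varepsilon^{-2})$ observations distinguishes $\bar\tau\le\varepsilon$ from $\bar\tau\ge A\varepsilon$ with error at most $\beta$.*

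*Proof.* For each $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$, draw $2^j$ indices independently and uniformly. Estimate each selected mean to accuracy $2^{j-1}\varepsilon$, with failure probability at most $4^{-j-1}$. This uses
$$C\sum_j(j+1)2^{-j}\varepsilon^{-2}=O(\varepsilon^{-2})$$
observations. Let $Y$ count the draws whose estimate has absolute value at least $2^j\varepsilon$ at their level $j$. It is a sum of independent Bernoulli variables, and summing geometric series gives
$$\mathbb EY\le\sum_j2^j\Big(\Pr_w\{|\tau_w|\ge2^{j-1}\varepsilon\}+4^{-j-1}\Big)\le\frac{4\bar\tau}{\varepsilon}+\frac12,$$
$$\mathbb EY\ge\frac34\sum_j2^j\Pr_w\{|\tau_w|\ge2^{j+1}\varepsilon\}\ge\frac34\Big(\frac{\bar\tau}{2\varepsilon}-1\Big).$$
Reject when $Y\ge5/\beta$. Markov's inequality controls the error when $\bar\tau\le\varepsilon$. For large $A$, Chebyshev's inequality and $\operatorname{Var}Y\le\mathbb EY$ control it when $\bar\tau\ge A\varepsilon$. ∎

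**Proposition A.9.** *Let $m\ge2$ be even. There are constants $n_0,C_1,C_2$ with the following property. On a dyadic grid of $n\ge n_0$ points, put $h=n^{-1/d}$ and $\varepsilon=n^{-2m}$. If $b\le\varepsilon$, then a protocol with at most $C_1\varepsilon^{-2}$ evaluators certifies every level $\rho$ satisfying $\rho h^{2m}\ge C_2\varepsilon$.*

*Proof.* Every observation below uses a fresh evaluator. There are boundedly many subroutine calls, so we can choose a constant $\beta$ for which their failure probabilities sum to at most $\alpha$. All rejection thresholds are fixed before $C_2$ is chosen.

**Step 1: scores.** Define
$$U_v(x)=\frac1n\sum_yW_v(x,y),\qquad s(x)=\mathbb E\,U_V(x).$$
Comparing $x$ with a uniform opponent gives an unbiased observation of $s(x)$. If the opponent is $x$ itself, record zero.

The difference $U_v(x)-U_v(x')$ has the sign of $v_x-v_{x'}$. Under the null, it is therefore almost surely nonnegative or almost surely nonpositive. Hence the null implies
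$$\mathbb E\big(U_V(x)-U_V(x')\big)_+=\big(s(x)-s(x')\big)_+,\qquad \mathbb E\big(U_V(x)-U_V(x')\big)^2\le2|s(x)-s(x')|.\tag{11}$$

Let $Q$ be the power of two in $[n^{3/5},2n^{3/5})$, and put $\eta=Q\varepsilon$. Estimate every score to accuracy $\eta$. This takes $O(n\eta^{-2}\log n)=O(\varepsilon^{-2})$ evaluators. Condition on the estimates and assume that they are accurate.

**Step 2: crowded scores.** Suppose some closed interval of length $4\eta$ contains at least $Q$ estimates. The true scores of any $Q$ of these stimuli have range at most $6Q\varepsilon$. Lemma A.7 finds $x\ne x'$ with $|s(x)-s(x')|\le C_3\varepsilon$.

Estimate $\tau=\mathbb E(U_V(x)-U_V(x'))^2$ by expanding the square into four products. Each product is observed through two comparisons with independent uniform opponents. The total bias is at most $4b$, so $O(\varepsilon^{-2})$ evaluators give $|\hat\tau-\tau|\le5\varepsilon$ with probability at least $1-\beta$. Reject if $\hat\tau>(2C_3+5)\varepsilon$, and stop.

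By (11), accurate estimates do not reject under the null. If $F\ge\rho H$, then $\phi'$ is bounded below on the minority's range of utility differences, so
$$\tau\ge c\rho\,\mathbb E\langle\theta,x-x'\rangle^2\ge c\rho h^2\ge cC_2\varepsilon.$$
The test rejects when $C_2$ is large.

**Step 3: spread scores.** Otherwise, list the stimuli $x_1,\dots,x_n$ by increasing estimated score. Split the list into $2d+1$ consecutive runs, each with at least $n/(3d)$ points. Keep the $d+1$ odd-numbered runs.

For each pair $I$ before $I'$ of retained runs, and each $w=((k_i,l_i))_{i\le m}\in(I\times I')^m$, define
$$\tau_w=4^{-m}\,\mathbb E\prod_{i=1}^mz_{k_il_i}(V),$$
where differences are taken along the estimated list. To observe $\tau_w$, choose one of the four signed terms of each factor uniformly, ask those $m$ comparisons, and multiply the signed answers. The resulting mean is within $b\le\varepsilon$ of $\tau_w$.

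Let $\bar\tau_{II'}$ be the average of $|\tau_w|$. We prove the following two statements:
$$\text{under the null, }\ \bar\tau_{II'}\le C_4\varepsilon\ \text{ for every pair;}\tag{12}$$
$$\text{if }F\ge\rho H,\ \text{ then }\ \bar\tau_{II'}\ge c\rho h^{2m}\ \text{ for some pair.}\tag{13}$$
Given these, apply Lemma A.8 to each pair at scale $(C_4+1)\varepsilon$, and reject if any application rejects. For large $C_2$, this completes the test.

*Proof of (12).* Stimuli at least $Q$ positions apart have estimated scores more than $4\eta$ apart. Their true scores are therefore in the listed order. Under the null, almost every evaluator $v$ thus satisfies
$$v_{x_i}\le v_{x_{i'}}\qquad\text{whenever }i'-i\ge Q.\tag{14}$$

For a level $a$ distinct from all coordinates of $v$, let $\chi(a)$ count the steps of the list whose endpoint utilities lie on opposite sides of $a$. If steps $k<k'$ both cross $a$, then an endpoint of step $k$ lies above an endpoint of step $k'$. By (14), $k'-k\le Q$. Hence $\chi(a)\le Q+1$. Moreover, $\chi(a)\le1$ unless a downward step crosses $a$.

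A discarded run separates $I$ from $I'$. For large $n$, at least $n/(4d)$ of its stimuli $y$ lie at least $Q$ positions from both runs. For each such $y$, (14) places $v_y$ weakly above all utilities in $I$ and weakly below all utilities in $I'$. By (6),
$$Z_{II'}\le\iint_{a<v_y<a'}\chi(a)\chi(a')\,\big(-\phi''(a'-a)\big)\,da\,da'.$$
By Lemma A.3(i), this is an average under a probability density. Under that density, the probability that a downward step crosses $a$ or $a'$ is at most
$$\sum_k\big(W_v(x_k,y)-W_v(x_{k+1},y)\big)_+.$$
Apply Jensen's inequality and then average over the eligible $y$. For fixed $k$, the differences in this sum have the same sign for all $y$, so
$$Z_{II'}^m\le1+4d\,(Q+1)^{2m}\sum_k\big(U_v(x_k)-U_v(x_{k+1})\big)_+.$$
By (11) and the sorting, each summand has expectation at most $2\eta$. Since $m\ge2$,
$$\mathbb EZ_{II'}^m\le1+CQ^{2m+1}n^{1-2m}\le1+Cn^{(8-4m)/5}\le C.$$
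Finally, $\sum_w|\tau_w|\le\mathbb EZ_{II'}^m$, and there are at least $cn^{2m}$ tuples $w$. This proves (12).

*Proof of (13).* Lemma A.5 gives a pair with $\mathbb E_HZ_{II'}^m\ge c(nh)^{2m}$. Apply Lemma A.4 with $A=I\times I'$ and diameter $1/2$. One cell carries a constant share of this expectation. By (7), there are $\xi_{kl}\in\{-1,0,1\}$ such that $\ell=\sum_{I\times I'}\xi_{kl}z_{kl}$ is at least $Z_{II'}/2$ on that cell. Since $m$ is even,
$$4^m\sum_w|\tau_w|\ge\mathbb E_F\ell^m\ge\rho\,\mathbb E_H\ell^m\ge c\rho(nh)^{2m}.$$
There are at most $n^{2m}$ tuples, which proves (13). ∎

*Proof of the upper bound in Theorem 5.1.* Use sessions of length at most $\bar m$. The grids $G_j$ are nested, and restriction to a subgrid preserves both the null and the minority class. Choose the largest $n=2^{dj}\ge n_0$ such that
$$n\le N,\qquad C_1n^{4\bar m}\le K,\qquad b\le n^{-2\bar m}.$$
If there is no such $n$, then $\gamma\ge c$, and the claim follows from $\rho_*\le1$. Otherwise, maximality gives $n^{-2\bar m}\le C\gamma$. Proposition A.9, together with $\rho_*\le1$, yields
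$$\rho_*\le C_2\,n^{-2\bar m(1-1/d)}\le C\gamma^{1-1/d}.\qquad∎$$
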